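# Covering numbers of signals with bounded derivatives near critical accuracies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H^*_{\gamma,\Omega}$ be the set of real functions on $\Omega=(0,1)^d$ with $\|f\|_{L_\infty}=1$ and $\|Df\|_{L_\infty}\le\gamma$. Let $0<\eta\le1/2$, $R=\gamma/(2\eta)>1$ and $m=\lceil R\rceil$. A grid of $m^d$ samples determines such a function within $\eta$, but the samples must be rounded to about $L=\log_2(1/(m-R))$ binary places. This paper asks how many bits are really needed as $R$ approaches $m$.

The answer involves a fractional power of $L$, with exponent $\beta=1-\log m/\log(m+1)$. Truncate $L$ at $((m+1)^d-1)/m$. We prove that the optimal number of bits per sample is an explicit piecewise linear function of order $(1+L)^\beta$, up to a factor of at most $m/(m-1)$ and an additive error $O(\log(d(L+2)))$. For $1<R\le2$ we remove the factor. This gives exact asymptotics, with a log-periodic oscillation, when $d\to\infty$ and $L^\beta/\log d\to\infty$. For $1<R\le2$ we also determine the number of bits up to absolute constants in every dimension.

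**MSC:** 41A46; 94A20; 26A16; 94A29

**Keywords:** Covering number; Signals with bounded derivatives; Metric entropy; Quantization; High dimension

## 1 Introduction

An analog signal is stored by sampling it at finitely many points and rounding the sampled values. The least number of bits with which any method can store all signals of a class $S$ to accuracy $\eta$ is, up to rounding, $\log\mathcal N(S,\eta)$. Here $\mathcal N(S,\eta)$ is the covering number in the uniform norm, and all logarithms in this paper are to base 2. For example, the $\gamma$-Lipschitz functions from $[0,1]$ to $[-1,1]$ require asymptotically $\gamma/\eta$ bits as $\eta\to0$ [1].

Covering numbers of multivariate Lipschitz classes have a long history. Kolmogorov and Tikhomirov [1] found the order $(\gamma/\eta)^d$ of their logarithm for fixed $d$. Timan [2] studied connected compact domains, and von Luxburg and Bousquet [3] applied such bounds to classification. On the cube, the usual upper and lower estimates differ by a factor exponential in $d$; see [4] for a recent instance. Bizeul and Klartag [5] investigated the high-dimensional problem in $L_2$. Bounds for general classes in terms of the fat-shattering dimension at the optimal scale were obtained in [6, 7]. They allow a small additive loss in the radius, whereas the effect studied here can take place within a doubly exponentially small range of radii.

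We consider the class
$$H^*_{\gamma,\Omega}=\{f\in C(\overline\Omega):\ \|f\|_{L_\infty(\Omega)}=1,\ \|Df\|_{L_\infty(\Omega)}\le\gamma\},\qquad\Omega=(0,1)^d,$$
where $f$ is real and $|Df|=|D_{x_1}f|+\dots+|D_{x_d}f|$. Yang and Tao [8] based their analysis of random sampling on the estimate
$$\ln\mathcal N(H^*_{\gamma,\Omega},\eta)\le\ln2+2/\eta+(4\gamma/\eta)^d\ln3 .$$

Throughout, we assume that $0<\eta\le1/2$ and $R:=\gamma/(2\eta)>1$, and we write $m=\lceil R\rceil$ and $\mathcal N=\mathcal N(H^*_{\gamma,\Omega},\eta)$. Samples at the centers of $m^d$ equal cubes determine $f$ within $\eta$, and the margin left for rounding is proportional to $m-R$. When this margin is small, one can spend about $\log(1/(m-R))$ bits on each sample, or pass to a grid of $(m+1)^d$ samples. In high dimension both choices are expensive. The true cost in this situation does not appear to have been studied.

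The aim of this paper is to find it. Put
$$L_k=\frac{(m+1)^k-1}{m},\qquad L=\min\Big\{\log\frac1{m-R},\,L_d\Big\},\qquad\beta=1-\frac{\log m}{\log(m+1)},\tag{1.1}$$
with $L=L_d$ if $R=m$. Let $\Psi_m$ be the piecewise linear interpolant of $\lambda\mapsto(1+m\lambda)^\beta$ at $L_0,L_1,\dots$. We prove that
$$\Psi_m(L)-6\le\frac{\log\mathcal N}{m^d}\le\frac m{m-1}\Psi_m(L)+C\log\big(d(L+2)\big)\tag{1.2}$$
with an absolute constant $C$. For $m=2$ the factor $m/(m-1)$ can be replaced by 1. Moreover, for $m=2$,
$$\log\mathcal N\asymp2^d\big((1+L)^{1-\log_32}+\min\{L,\log d\}\big)\tag{1.3}$$
with absolute constants. The upper bounds come from a code that chooses between more digits and a finer grid separately on each cluster of cells with nearly equal minima.

Section 2 normalizes the problem and gives a first estimate with constants independent of the dimension. Section 3 proves (1.2). Section 4.1 finds the exact leading term for $m=2$, and Sect. 4.2 proves (1.3). Section 5 states what remains open.

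## 2 Preliminaries

We write $|x|=\max_i|x_i|$, and all distances and Lipschitz constants refer to this norm. Thus $\|Df\|_{L_\infty(\Omega)}\le\gamma$ says exactly that $f$ is $\gamma$-Lipschitz. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute as well. Set
$$\theta=m-R,\qquad\ell=R/m,\qquad\delta=1-\ell=\theta/m,\qquad n=m^d.$$
Note that $m\ge2$ and $1-1/m<\ell\le1$. The *cells* of $[0,R]^d$ are
$$Q_v=\prod_{j=1}^d[(v_j-1)\ell,v_j\ell],\qquad v\in V=\{1,\dots,m\}^d.$$
We regard $V$ as a graph in which two indices are adjacent if their cells share a facet.

We have $\Psi_m(L_k)=(1+1/m)^k$. The interval $[L_k,L_{k+1}]$ has length $(m+1)^k$, and $\Psi_m$ has slope $m^{-k-1}$ on it. Since $m^\beta\le1+1/m$, it follows that $\Psi_m(\lambda)\asymp(1+\lambda)^\beta$.

Let $\mathcal F$ be the set of 1-Lipschitz functions on $[0,R]^d$ with minimum 0, and let $\mathcal F_0=\{f\in\mathcal F:f\le2\}$. Denote by $K$ and $K_0$ the least numbers of sets of diameter at most 1 that cover $\mathcal F$ and $\mathcal F_0$. By McShane's extension [9] and truncation, any 1-Lipschitz function from a finite subset of $[0,R]^d$ to $[0,2]$ that takes the value 0 extends to a member of $\mathcal F_0$.

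Covering numbers are defined with closed balls. The next lemma holds whether or not the centers are required to lie in $H^*_{\gamma,\Omega}$.

**Lemma 2.1** *We have $2^n-1\le K_0\le\mathcal N\le2nK$.*

*Proof* Take the grid of $n$ points with spacing $h=R/(m-1)\in(1,2]$. Assign to its points the values 0 and $h$, not all $h$. This gives $2^n-1$ members of $\mathcal F_0$ at mutual distances greater than 1.

The map $f\mapsto1-2\eta f(R\,\cdot)$ sends $\mathcal F_0$ into $H^*_{\gamma,\Omega}$ and multiplies distances by $2\eta$. Hence $K_0\le\mathcal N$.

This map and its negative send $\{f\in\mathcal F:f\le1/\eta\}$ onto two sets whose union is $H^*_{\gamma,\Omega}$. Split the former set into at most $nK$ classes $\mathcal G$ of diameter at most 1, so that all members of a class have a zero in the same cell. The function $g=\max\{\sup_{f\in\mathcal G}f-\frac12,0\}$ is 1-Lipschitz, is at most $1/\eta$, and vanishes at the center of that cell. It is within $\frac12$ of every member of $\mathcal G$. The images of these functions are the required centers. □

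To bound $K$, we shall give each $f\in\mathcal F$ a *description* that determines, for every $x$, an interval of length 1 containing $f(x)$. Then $K$ is at most the number of descriptions. Our first description codes increments, as in [1], but along a direction in which they are small.

**Proposition 2.2** *We have $\log K\le Cn(L+1)$. If $m>d$, then $\log K\le Cn$.*

*Proof* Let $\mu>R$ be an integer, and put $\ell_1=R/\mu$, $\delta_1=1-\ell_1$, $k=\min\{d,\mu\}$ and $u=1/(k\delta_1)$. We first show that
$$\log K\le C\mu^d\log(2+u).\tag{2.1}$$

Extend $f\in\mathcal F$ to $\mathbb R^d$ by coordinatewise projection onto $[0,R]^d$. Let $U(z)$ be the minimum of $f$ on $z+[0,\ell_1]^d$. Then $U$ is 1-Lipschitz and $0\le U\le R$. For $a\in[0,\ell_1]^k$, consider the grid with coordinates
$$z_j\in\{i\ell_1-a_j:0\le i\le\mu\}\quad(j\le k),\qquad z_j\in\{i\ell_1:0\le i<\mu\}\quad(j>k).$$
It has $n_1=(\mu+1)^k\mu^{d-k}\le e\mu^d$ points, and the cubes $z+[0,\ell_1]^d$ cover $[0,R]^d$.

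Let $S_j(a)$ be the sum of the absolute increments of $U$ along the grid edges of direction $j$. For fixed $z_{k+1},\dots,z_d$ we have $\sum_{j\le k}|D_{z_j}U|\le1$ almost everywhere. Hence the average of $\sum_{j\le k}S_j(a)$ over $a$ is at most
$$\ell_1^{1-k}\sum_{z_{k+1},\dots,z_d}\int_{[-\ell_1,R]^k}\sum_{j\le k}|D_{z_j}U|\le\ell_1n_1 .$$
Choose $a$ and $j$ with $S_j(a)\le n_1/k$, and round $a$ down to $\delta_1\mathbb Z^k$. On the resulting grid, the absolute increments of $Z=\lfloor U/\delta_1\rfloor$ in direction $j$ have sum at most $(u+3)n_1$. On $z+[0,\ell_1]^d$ we have $\delta_1Z(z)\le f\le\delta_1Z(z)+1$. Thus $(a,j,Z)$ is a description.

There are at most $k(\mu u+1)^k$ choices of $(a,j)$. Each of the $n_1/(\mu+1)$ grid lines in direction $j$ has at most $\mu^2u+1$ possible initial values of $Z$. A volume comparison shows that at most $(e(2t+1))^{n_1}$ vectors in $\mathbb Z^{n_1}$ have absolute sum at most $tn_1$. Taking $t=u+3$ gives (2.1).

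If $m>d$, choose $\mu=\lceil m(1+1/d)\rceil$. Then $u\le2$ and $\mu^d\le e^2n$. If $m\le d$ and $L<L_d$, choose $\mu=m$, so that $u=2^L$. If $m\le d$ and $L=L_d$, choose $\mu=m+1$. Then $u\le2$ and $\mu^d=n\Psi_m(L)\le n(1+L)$. □

## 3 Covering numbers near critical accuracies

We begin with the lower bound. In each new dimension we stack $m$ copies of the previous construction and add one more layer. The oscillations on that layer are slightly too small to separate two functions. A common offset, which encodes the pattern on the layer, makes up the difference.

**Lemma 3.1** *Let $y_0,\dots,y_{d-1}$ be integers with $0\le y_j\le(m+1)^j$. Let $w_0>\delta$ and $w_{j+1}=w_j(1+2m(2^{y_j}-1))$. If $w_d\le1/m$, then*
$$\log K_0\ge n\Big(1+\sum_{j=0}^{d-1}y_jm^{-j-1}\Big)-2^d.$$

*Proof* We construct finite sets $X_j\subset[0,R]^j$ and 1-Lipschitz functions $f_A:X_j\to[0,\ell+w_j]$, indexed by $A\subseteq X_j$, such that
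$$A\ne A'\quad\Longrightarrow\quad|f_A(x)-f_{A'}(x)|>1\ \text{ for some }x\in A\triangle A'.\tag{3.1}$$
The set $X_0$ is one point, and the two functions have values 0 and $\ell+w_0>1$.

Given $X_j$, write $w=w_j$ and $h=\ell+w$, so that $(m-1)h<R$. Choose a set $Y$ of $y_j$ points of $\{0,\ell,\dots,m\ell\}^j$, and let
$$X_{j+1}=\big(X_j\times\{0,h,\dots,(m-1)h\}\big)\cup\big(Y\times\{R\}\big).$$
A subset $A$ has layers $A_0,\dots,A_{m-1}\subseteq X_j$ and $A_*\subseteq Y$. Let $\nu(A_*)\in\{0,\dots,2^{y_j}-1\}$ be the integer whose binary digits are the indicator of $A_*$. With $t=2mw\,\nu(A_*)$, define
$$f_A(x,ih)=t+f_{A_i}(x),\qquad f_A(x,R)=\begin{cases}t+\ell-(m-1)w,&x\in A_*,\\ t+mw,&x\in Y\setminus A_*.\end{cases}$$
If $Y\ne\emptyset$, then $(2m+1)w\le w_{j+1}\le\ell$, and so $mw\le\ell-(m-1)w$. All values therefore lie in $[t,t+h]\subseteq[0,\ell+w_{j+1}]$.

This also gives the Lipschitz condition between the first $m$ layers. Within the last layer, values differ by at most $\ell$. A value on the last layer differs from any number in $[t,t+h]$ by at most $\ell-(m-1)w=R-(m-1)h$. Hence $f_A$ is 1-Lipschitz.

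If $A_*=A'_*$, then (3.1) follows by induction. Otherwise we may assume that $\nu(A_*)>\nu(A'_*)$. There is then a point $x\in A_*\setminus A'_*$, and
$$f_A(x,R)-f_{A'}(x,R)\ge2mw+\ell-(2m-1)w=\ell+w>1 .$$

Since $|X_{j+1}|=m|X_j|+y_j$, we have $|X_d|=n(1+\sum_jy_jm^{-j-1})$. By induction, at most $2^d$ points of $X_d$ lie in $[0,2\ell)^d$. Let $X'$ consist of the other points. For $A\subseteq X'$, restrict $f_A$ to $X'$ and give it the value 0 at the origin. The result is 1-Lipschitz because $0\le f_A\le2\ell$. Its extensions belong to $\mathcal F_0$, and by (3.1) different sets $A$ give functions at distance greater than 1. □

For the upper bound we need to cover a union of cells by slightly smaller cubes. Call a function $\tau$ on the nonnegative integers *admissible* if $\tau(0)=0$, $\tau(1)=1$ and
$$\tau(p_1+\dots+p_m)\ge\sum_{i=1}^m\tau(p_i)+\min_i\tau(p_i).\tag{3.2}$$
Related inequalities arise in counting faces of a grid [10]. The function $\tau(p)=p^q$ with $q=\log_m(m+1)$ is admissible. Indeed, $(\sum p_i)^q-\sum p_i^q$ is nondecreasing in each variable, and it equals $p^q$ when all $p_i=p$.

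For $G\subseteq V$, let $G^\rho$ be the set of $x\in[0,R]^d$ such that every cell within distance $\rho$ of $x$ has its index in $G$.

**Lemma 3.2** *If $\tau$ is admissible and $0<\rho\le1/3$, then $G^\rho$ can be covered by at most $\tau(|G|)$ axis-parallel cubes of side $\ell'=\ell-\rho/m$.*

*Proof* We use induction on $d$, the case $d=0$ being trivial. Let $G_i=\{v':(i,v')\in G\}$, and choose $k$ to minimize $\tau(|G_k|)$. Since $(m+1)\ell'\ge R$, the $m+1$ intervals
$$[(i-1)\ell',i\ell']\quad(1\le i\le k),\qquad[R-(m-i+1)\ell',R-(m-i)\ell']\quad(k\le i\le m)$$
cover $[0,R]$. Every point of an interval with index $i$ is within $\rho$ of $[(i-1)\ell,i\ell]$. Thus, if $(x_1,x')\in G^\rho$ and $x_1$ lies in such an interval, then $x'\in G_i^\rho$. Taking products with the covers of the sets $G_i^\rho$ gives at most $\sum_i\tau(|G_i|)+\tau(|G_k|)\le\tau(|G|)$ cubes. □

We now set up the code. Fix an admissible $\tau$ and a number $s\ge1$, and let
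$$B=\lceil3ms\rceil,\qquad\varepsilon_i=B^{-i}.$$
For $f\in\mathcal F$ put $T(v)=\min_{Q_v}f$. The *clusters of level $i$* are the connected components of $V$ when only the edges $uv$ with $|T(u)-T(v)|\le\varepsilon_i$ are kept. This is single-linkage clustering [11]. Adjacent cells intersect, so $V$ is the only cluster of level 0. The clusters form a tree, in which the children of a cluster are the clusters of the next level contained in it. Equal sets at different levels count as different nodes. A cluster is *stable* if it has exactly one child.

A *pruning* is a finite subtree that contains the root and contains either all or none of the children of each of its nodes. A leaf of level $i$ is *terminal* if $\varepsilon_{i+1}\le\delta$, and *early* otherwise. We require every early leaf to be stable and to have at most $s$ elements. The *cost* of the pruning is
$$(\log B)\cdot\#\{\text{stable nodes that are not leaves}\}+\sum_{G\text{ an early leaf}}\tau(|G|).$$

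**Lemma 3.3** *Suppose that every $f\in\mathcal F$ has a pruning with cost at most $P$ and levels at most $I$. Then*
$$\log K\le P+Cn\log\big(dB(I+1)\big).$$

*Proof* The description of $f$ has three parts.

*The structure.* In each leaf of level $i$, choose a spanning tree whose edges satisfy $|T(u)-T(v)|\le\varepsilon_i$. In each other node of level $i$, connect the children by a minimal set of such edges. Label the chosen edges by $i$. Together they form a spanning tree of $V$. We record this tree, its labels, and the level of the leaf containing each $v$. There are at most $(2d)^n(I+1)^{2n}$ possibilities. They determine the pruning: its nodes of level $i$ are the components formed by the edges with labels at least $i$ on the vertices whose leaves have level at least $i$.

We also orient every edge of $V$ towards the larger value of $T$, breaking ties by a fixed order, and record this acyclic orientation. An acyclic orientation is determined by its out-degrees, because the edges on which two orientations with equal out-degrees differ would contain a directed cycle. So there are at most $(2d+1)^n$ possibilities.

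*The digits.* Let $Z_i=\lfloor T/\varepsilon_{i+1}\rfloor$, so that $Z_i=\lfloor Z_{i+1}/B\rfloor$. For each tree edge with label $i$, record the increment of $Z_i$, an integer in $[-B,B]$. For each node of level $i$, record $Z_i$ modulo $B$ at its first vertex.

These data determine $Z_i$ on each node of level $i$ up to adding a constant multiple of $B$. For a leaf this is clear. For another node, induction gives $Z_i$ on each child up to an integer constant. The connecting edges reduce these constants to a single one, and the residue determines it modulo $B$. At the root, the condition $\min Z_0=0$ removes the ambiguity. Descending by $Z_{i+1}=BZ_i+(Z_{i+1}\bmod B)$, we recover $Z_i$ exactly on every node of level $i$.

If $v$ lies in a terminal leaf of level $i$, then $f$ is now confined on $Q_v$ to a known interval of length $\varepsilon_{i+1}+\ell\le1$.

*The early leaves.* Let $G$ be an early leaf of level $i$, and put
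$$t=\varepsilon_{i+1}\min_GZ_i,\qquad\omega=s\varepsilon_{i+1},\qquad\rho=m\omega\le\varepsilon_i/3 .$$
Since $G$ is stable and $|G|\le s$, we have $t\le T\le t+\omega$ on $G$. Hence $t\le f\le t+\omega+1$ on the cells of $G$. For each $x$ in these cells, it remains to certify one of the inequalities
$$f(x)\ge t+\omega,\qquad f(x)\le t+1 .\tag{3.3}$$

By Lemma 3.2, $G^\rho$ has a fixed cover by at most $\tau(|G|)$ subsets of diameter at most $1-\omega$. If $f>t+1$ somewhere on such a subset, then $f>t+\omega$ on all of it. Thus one bit per subset suffices.

Suppose that $x\notin G^\rho$. The indices of the cells within $\rho$ of $x$ form a product of integer intervals that meets both $G$ and its complement. It therefore contains adjacent indices $v\in G$ and $u\notin G$, and we take the first such pair. We have $|T(u)-T(v)|>\varepsilon_i$. If $T(u)>T(v)$, then
$$f(x)\ge T(u)-\rho>t+\varepsilon_i-\rho\ge t+\omega .$$
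Otherwise,
$$f(x)\le T(u)+1+\rho<t+\omega-\varepsilon_i+1+\rho\le t+1 .$$
So the recorded orientation decides (3.3), and the description is complete.

There are at most $n$ leaves and at most $n$ nodes with two or more children. Once the structure is fixed, the digits and bits therefore have at most $(2B+1)^nB^{2n}2^P$ possible values. This proves the lemma. □

We write
$$E=\min\{L+1,\ \log(d(L+2))\},$$
and note that $E\ge1$.

**Theorem 3.4** *Let $d\ge1$, $0<\eta\le1/2$, $R=\gamma/(2\eta)>1$ and $m=\lceil R\rceil$, and let $L$ be given by (1.1). Then*
$$\Psi_m(L)-6\le\frac{\log\mathcal N(H^*_{\gamma,\Omega},\eta)}{m^d}\le\frac m{m-1}\Psi_m(L)+CE .$$
*If $L=L_d$, the factor $m/(m-1)$ can be replaced by 1.*

*Proof* Choose $0\le k\le d-1$ with $L_k\le L\le L_{k+1}$.

For the lower bound, let $L'=\lfloor L-1-(k+1)\log(2m)\rfloor$. Then $L-L'\le(k+2)m$. We claim that
$$\Psi_m(L)-\Psi_m(\max\{L',0\})\le5 .\tag{3.4}$$
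For $k\le3$ this holds because the slope is at most $1/m$. For $k\ge4$ we have $(k+2)m\le(m+1)^{k-1}$. Hence $L'\ge L_{k-1}$, and the difference is at most $(k+2)m^{1-k}\le1$.

If $L'<0$, then $\Psi_m(L)\le6$ and there is nothing to prove. Otherwise choose $y_0,y_1,\dots$ in turn, each as large as Lemma 3.1 permits, until their sum is $L'$. Then $y_j=0$ for $j>k$, and $1+\sum_jy_jm^{-j-1}=\Psi_m(L')$. With $w_0=2^{1-L}/m>\delta$ we obtain
$$w_d\le w_0(2m)^{k+1}2^{L'}\le1/m .$$
The lower bound follows from Lemmas 2.1 and 3.1, (3.4), and $2^d\le n$.

For the upper bound it is enough to estimate $\log K$, by Lemma 2.1. By Proposition 2.2, we may assume that $m\le d$ and prove the estimate with $\log(d(L+2))$ in place of $E$. Take $\tau(p)=p^q$.

If $L=L_d$, let $s=n$ and stop each branch at its first stable cluster. Cluster sizes decrease strictly until then, so the levels are at most $n$. The leaves partition $V$, so the cost is at most $n^q=(m+1)^d=n\Psi_m(L)$. Since $n\le1+mL$, Lemma 3.3 gives the assertion with factor 1.

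If $L<L_d$, let $s=m^{k+1}\le m(1+mL)$. Let $I$ be the least nonnegative integer with $\varepsilon_{I+1}\le\delta$. Then
$$I\log B\le\log(1/\delta)=L+\log m,\qquad I\le L+1 .\tag{3.5}$$
Stop each branch at its first stable cluster of size at most $s$, or at level $I$ if that comes first. Each level below $I$ contains at most $n/s$ stable nodes that are not leaves. The cost divided by $n$ is therefore at most
$$s^{q-1}+\frac{L+\log m}{s}\le\Big(1+\frac1m\Big)^{k+1}+\frac L{m^{k+1}}+1=\Psi_m(L)+\frac{\Psi_m(L_k)}m+\frac{L_k}{m^{k+1}}+1 .$$
As $L_k/m^{k+1}\le\Psi_m(L_k)/m^2$, this is at most $\frac m{m-1}\Psi_m(L)+1$. Lemma 3.3 completes the proof. □

**Corollary 3.5** *Fix $m\ge2$ and let $d\to\infty$, with $0<\eta\le1/2$ and $R\in(m-1,m]$ depending on $d$.*

1. *If $L^\beta/\log d\to\infty$, then $\log\mathcal N\asymp m^dL^\beta$ for large $d$.*
2. *If $m-R=2^{-a^d}$ for a fixed $a>1$, then $(\log\mathcal N)^{1/d}\to m\min\{a,m+1\}^\beta$.*

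*Proof* In the first case $E=o(L^\beta)$, so Theorem 3.4 applies. In the second case $L^{1/d}\to\min\{a,m+1\}$, and we use the first assertion. □

Thus the exponential growth rate of $\log\mathcal N$ takes every value between $m$ and $m+1$, and it does so at doubly exponentially small distances from $R=m$.

## 4 Sharp estimates for $1<R\le2$

### 4.1 The exact leading term

In this section $m=2$, so $L_k=(3^k-1)/2$. Let $\sigma(i)$ be the number of ones in the binary expansion of $i$, and put
$$\tau(p)=\sum_{0\le i<p}2^{\sigma(i)}.$$
This function also counts the odd entries in the first $p$ rows of Pascal's triangle [12]. It satisfies $\tau(2^k+r)=3^k+2\tau(r)$ for $0\le r\le2^k$. The following lemma is due to Graham [13], and we include a short proof. Intervals in this subsection consist of integers when their elements are digits or indices.

**Lemma 4.1** *For integers $a\ge h\ge1$, there is a bijection $\pi:\{0,\dots,h-1\}\to\{a,\dots,a+h-1\}$ with $\sigma(\pi(i))\ge\sigma(i)+1$ for all $i$.*

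*Proof* The case $h=1$ is clear. Let $h\ge2$. If $a$ and $h$ are both odd, replace the odd number $a+h-1$ in the target by $a+h$, which has no more ones. In every case the target now consists of $\lceil h/2\rceil$ consecutive even numbers starting at $2\lceil a/2\rceil$ and $\lfloor h/2\rfloor$ consecutive odd numbers starting at $2\lfloor a/2\rfloor+1$. Delete the last binary digit, and apply induction separately to the even and the odd numbers. □

It follows that $\tau(a+h)\ge\tau(a)+2\tau(h)$ for $a\ge h$, so $\tau$ is admissible. Moreover, if $0<r'\le r<2^k$ and $h=\min\{r',2^k-r\}$, then
$$\tau(r+h)-\tau(r)\ge2\big(\tau(r')-\tau(r'-h)\big).\tag{4.1}$$
For $h=r'$ this is the preceding inequality. For $h=2^k-r$, apply Lemma 4.1 with $a=2^k-r'$, and then the reflection $i\mapsto2^k-1-i$, which changes $\sigma$ into $k-\sigma$.

The next lemma provides a bound for the cost of a cluster of $p$ cells when $\lambda$ binary places remain to be transmitted.

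**Lemma 4.2** *There are a function $F(p,\lambda)\ge0$, defined for $p\in\mathbb N$ and $\lambda\ge0$, and numbers $\lambda_p\ge p-1$, with the following properties.*

1. *$F(p+p',\lambda)\ge F(p,\lambda)+F(p',\lambda)$.*
2. *$F(p,\cdot)$ is continuous and piecewise linear. It has slope at least 1 on $[0,\lambda_p]$ and equals $\tau(p)$ on $[\lambda_p,\infty)$.*
3. *$F(2^d,\lambda)\le2^d\Psi_2(\lambda)$.*

*Proof* Let $\lambda=L_k+y$ with $0\le y\le3^k$. Define $F(p,\lambda)$ as the maximum of
$$\sum_j\big(\tau(z_j)+\tau(z'_j)+\min\{y,\tau(z_j),\tau(z'_j)\}\big)$$
over all finite lists of pairs of integers $0\le z_j,z'_j\le2^k$ with $\sum_j(z_j+z'_j)=p$. Concatenating lists proves the first property.

Suppose that two entries satisfy $0<r'\le r<2^k$. Replace them by $r'-h$ and $r+h$, with $h$ as in (4.1). The sum of the values of $\tau$ increases by at least $\tau(r')-\tau(r'-h)$, and the sum of the minima decreases by at most this amount. Hence some maximizing list has at most one entry different from 0 and $2^k$. Writing $p=a2^k+r$ with $0\le r<2^k$, we conclude that
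$$F(p,L_k+y)=a3^k+\tau(r)+\lfloor a/2\rfloor y+\mathbf 1_{\{a\text{ odd}\}}\min\{y,\tau(r)\}.\tag{4.2}$$
The value at $y=3^k$ agrees with the value for $k+1$ at $y=0$. So $F$ is well defined and continuous in $\lambda$.

We have $F(1,\cdot)=1$, and we set $\lambda_1=0$. Let $p=2^j+r$ with $0<r\le2^j$. For $k<j$, the slope in (4.2) is at least 1. For $k=j$, its value is $3^j+\tau(r)+\min\{y,\tau(r)\}$. For $k>j$, its value is $\tau(p)$. This proves the second property with $\lambda_p=L_j+\tau(r)\ge p-1$. Finally, (4.2) gives $F(2^d,\lambda)=2^d\Psi_2(\min\{\lambda,L_d\})$. □

**Theorem 4.3** *Let $d\ge1$, $0<\eta\le1/2$ and $1<R\le2$. Then*
$$\log\mathcal N(H^*_{\gamma,\Omega},\eta)=2^d\big(\Psi_2(L)+O(E)\big).$$

*Proof* By Theorem 3.4 and Proposition 2.2, it remains to prove the upper bound for $L<L_d$, with error $O(\log(d(L+2)))$. Take $s=L+2$, and let $I$ be the least nonnegative integer with $\varepsilon_{I+1}\le\delta$. By (3.5), $I\log B\le L+1$.

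Stop a branch at the first cluster $G$, of level $i$, for which either $i=I$, or $G$ is stable and $\lambda_{|G|}\le(I-i)\log B$. In the latter case $|G|\le\lambda_{|G|}+1\le s$, so we obtain a pruning.

We claim that the subtree rooted at a node $G$ of level $i$ has cost at most $F(|G|,(I-i)\log B)$. A terminal leaf costs nothing. An early leaf costs $\tau(|G|)$, which equals this value of $F$. At a node with several children, the claim follows by induction from superadditivity and monotonicity in $\lambda$. At a stable node that is not a leaf, we have $(I-i)\log B<\lambda_{|G|}$. The slope bound in Lemma 4.2 then pays for the additional cost $\log B$.

The total cost is therefore at most
$$F(2^d,L+1)\le2^d\Psi_2(L+1)\le2^d(\Psi_2(L)+1).$$
Lemmas 3.3 and 2.1 finish the proof. □

To display the oscillation, write $1+2L=3^kx$ with $k$ an integer and $1\le x<3$. If $d\to\infty$ and $L^\beta/\log d\to\infty$, then Theorem 4.3 reads
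$$\log\mathcal N=(1+o(1))\,2^d(2L)^\beta\,\frac{3+x}{4x^\beta},\qquad\beta=1-\log_32=0.369\ldots$$
The last factor is a nonconstant periodic function of $\log_3(1+2L)$. It ranges between approximately $0.966$ and $1$.

### 4.2 The order in every dimension

We finally show that the term $\log d$ in the error cannot be omitted.

**Theorem 4.4** *Let $d\ge1$, $0<\eta\le1/2$ and $1<R\le2$. Then*
$$\log\mathcal N(H^*_{\gamma,\Omega},\eta)\asymp2^d\big((1+L)^{1-\log_32}+\min\{L,\log d\}\big).$$

*Proof* The upper bound follows from Theorem 4.3, because $E\le\min\{L,\log d\}+\log(L+2)$. Lemma 2.1 and Theorem 3.4 give $\log\mathcal N\ge c2^d(1+L)^\beta$. It remains to prove that
$$\log K_0\ge c2^d\min\{L,\log d\}.$$
Put $D=d-1$ and $n_0=2^D$. Let $J$ be the largest even integer not exceeding $\min\{\sqrt D,2^L\}$. If $J<2^{20}$, then $\min\{L,\log d\}$ is bounded and Lemma 2.1 suffices. Assume that $J\ge2^{20}$, and put $\varepsilon=\ell/J>\delta$.

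Consider the vertices and edges of the $D$-dimensional cube $[0,R]^D\times\{R\}$. Let $x_e$ be the midpoint of the edge $e$. Two distinct midpoints are at distance $\ell$ if their edges meet, and at distance $2\ell$ otherwise. Give the vertices independent uniform labels $\xi_v\in\{0,\dots,J-1\}$. For each edge $e=uv$, use an independent fair coin to choose between
$$f(x_e)=\ell+\varepsilon\min\{\xi_u,\xi_v\}\qquad\text{and}\qquad f(x_e)=\varepsilon\max\{\xi_u,\xi_v\}.$$
These values lie in $[0,2\ell]$, and they differ by at most $\ell$ on edges with a common vertex. Together with $f(0)=0$, they extend to a random $f\in\mathcal F_0$.

Fix a nonempty set $\mathcal G\subseteq\mathcal F_0$ of diameter at most 1, and let $z_e=\lceil\varepsilon^{-1}\inf_{g\in\mathcal G}g(x_e)\rceil$. If $f\in\mathcal G$, the first choice forces $z_e\ge\min\{\xi_u,\xi_v\}$, since $\delta<\varepsilon$. The second forces $z_e\le\max\{\xi_u,\xi_v\}$. Call $e$ *bad* if one of these inequalities fails, and let $b$ be the number of bad edges. Then
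$$\operatorname{Prob}(f\in\mathcal G\mid\xi)\le2^{-b}.\tag{4.3}$$

Call an edge *special* if its two labels are $2i$ and $2i+1$ for some $i$. The number $\Delta_v$ of special edges at $v$ is binomial with mean $\mu=D/J\ge J$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_v(\Delta_v-\mu)^2\le2\mu n_0\Big\}$$
has probability at least $1/2$. On $\mathcal E$, the Cauchy–Schwarz inequality gives $\big|\sum_{v\in S}\Delta_v-\mu|S|\big|\le n_0\sqrt{2\mu}$ for every vertex set $S$.

Call $v$ *marked* if $\xi_v=z_e\ne\xi_u$ for some edge $e=uv$. A special edge is bad or has a marked endpoint. Hence, if $\mathcal E$ holds and at most $n_0/4$ vertices are marked, then
$$b\ge n_0\Big(\frac\mu4-\frac32\sqrt{2\mu}\Big)\ge\frac{n_0\mu}8 .$$
If more vertices are marked, one parity class of the cube contains at least $n_0/8$ of them.

Fix a set $S$ within one parity class, and condition on all labels outside $S$. For $v\in S$, let $b_v(t)$ be the number of bad edges at $v$ when $\xi_v=t$. List the distinct values $z_{uv}$ that satisfy $z_{uv}<\xi_u$ as $t_0<t_1<\cdots$. If $\xi_v=t_j$, the edges that produce $t_0,\dots,t_{j-1}$ are bad, so $b_v(t_j)\ge j$. The same argument, in decreasing order, applies to the values with $z_{uv}>\xi_u$. Thus the sum of $2^{-b_v(t)}$ over all $t$ that make $v$ marked is at most 4. No two vertices of $S$ are adjacent, so independence gives
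$$\mathbb E\big[2^{-b}\,\mathbf 1_{\{\text{all of }S\text{ is marked}\}}\big]\le(4/J)^{|S|}.$$

Summing over the sets $S$ with $|S|\ge n_0/8$ and using (4.3), we obtain
$$\operatorname{Prob}\big(\mathcal E\cap\{f\in\mathcal G\}\big)\le2^{-n_0\mu/8}+2^{n_0}(4/J)^{n_0/8}\le2\,(2^{10}/J)^{n_0/8}.$$
Therefore $K_0\ge\frac14(J/2^{10})^{n_0/8}$, and $\log K_0\ge c2^d\log J$. Since $\log J\ge c\min\{L,\log d\}$, the proof is complete. □

## 5 Conclusion and future work

We have estimated the covering number of $H^*_{\gamma,\Omega}$, for $0<\eta\le1/2$, as $\gamma/(2\eta)$ approaches an integer $m\ge2$ from below. Up to an additive logarithmic error, the cost per sample has order $(1+L)^{1-\log m/\log(m+1)}$, whereas rounding each sample separately uses about $L$ bits. For $m=2$ we found the exact leading term whenever it dominates this error, and the order for all values of the parameters.

Two questions are not settled here for $m\ge3$. First, we expect that the factor $m/(m-1)$ in Theorem 3.4 can be replaced by 1, but we have proved this only when $L=L_d$. Second, for fixed $m$ our bounds do not determine the order when $L\to\infty$ and $L^\beta=o(\log d)$. It would be interesting to know for which $m$ the additional term of Theorem 4.4 persists.
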